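\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
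\newcommand{\etal}{\emph{et al.}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{The Gap to the Generalized Sphere-Packing Bound for Codes with at Most One Zero per Subblock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kiah, Tandon and Motani (2019) computed the generalized sphere-packing bound for single-error-correcting binary codes that have $m$ subblocks of length $L\ge m/2$, with at most one zero in each subblock. We study how much this bound, and its analogue for $t$ errors, can be improved. For all $m>t\ge 1$, and every $L$ that is a multiple of a constant depending on $m$ and $t$, we determine the exact size of an optimal code of distance $2t+1$ or $2t+2$. As $L$ grows through these values, the bound exceeds the optimal size for distance $2t+1$ by $(1+o(1))L^{m-t-1}/(t+1)$. We also construct single-error-correcting codes from $2\times2$ matrices over a finite field. When $m\le L$ and both grow with $m/L\to\lambda\in(0,1]$, we obtain codes that are asymptotically larger than the parity-check code by a factor exceeding $1+\lambda/2$, and that are within half a percent of the bound.
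\end{abstract}

\section{Introduction}

A binary \emph{subblock energy-constrained code} (SECC) has codewords made of $m$ subblocks of length $L$, each of weight at least $w$. The constraint guarantees a steady supply of energy to a receiver that is powered by the signal \cite{TMV16}. We write $S(m,L,d,w)$ for the largest size of such a code with minimum distance at least $d$. General bounds on this quantity were given in \cite{TKM18}, and linear programming bounds for related constraints appear in \cite{RK23}.

Kiah, Tandon and Motani \cite{KTM19} studied SECCs by means of the generalized sphere-packing bound \cite{KK13,FVY15,CK16}. They solved the underlying linear program for single errors in two cases. One has a single subblock. The other has $w=L-1$ and $L\ge m/2$, and there the bound begins with
\[
L^{m-1}+\frac{m-1}{2}L^{m-2}+\cdots .
\]
The first term is the size of the \emph{parity-check code}, in which every subblock has exactly one zero and the positions of the zeros sum to $0$ modulo $L$. The second term has the same order as the first when $m$ is proportional to $L$. To our knowledge, no code of size exceeding $(1+o(1))L^{m-1}$ was known in that regime, and the true second term was not known for general fixed $m$.

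In this paper, we take $w=L-1$ and ask how much of the bound can be achieved. For fixed $m$ and suitable $L$, we give the exact answer for any number of errors. For single errors, the coefficient $(m-1)/2$ above must be lowered to $(m-2)/2$, and it cannot be lowered further. When $L$ is a power of two, an explicit code achieves this coefficient for all $3\le m\le L+1$.

Our codes are related to several objects in design theory. Codewords with the same number of zeros form a packing whose perfect version is an H-design. In particular, Potapov \cite{Potapov11,Potapov} constructed H-designs in which exactly one subblock of each word has no zero, for $m=2^{e+1}$ and $L$ a multiple of $2^e$. Such a design does not by itself beat the parity-check code. The difficulty is to place it beside a code that is almost as large as the parity-check code. For $m=3$, this is accomplished by the group divisible designs of type $L^32^1$ in \cite{CHR92}; see \cite{Etzion25,ETZ25} for recent work on designs with unequal groups. For codes with constant weight in each subblock, the leading term as $L\to\infty$ was determined by Chee \etal{} \cite{CKZZ17}.

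We use three existing ideas. Our upper bound is a divisibility argument in the manner of Johnson \cite{Johnson62}. Our auxiliary designs come from a variant of Wilson's block spreading, as developed by Blanchard \cite{Blanchard95} and Moh\'acsy \cite{Mohacsy11}. Finally, the general exact result uses a decomposition theorem of Keevash \cite{Keevash18}. The matrix construction and the results for $m$ proportional to $L$ do not depend on that theorem.

\section{Generalized Sphere-Packing Bound}\label{sec:gsp}

Let $\tau$ be the Hamming distance, and let $\cS\subseteq\{0,1\}^{mL}$ be the set of vectors with at most one zero in each subblock. The generalized sphere-packing bound \cite{FVY15} states that $S(m,L,2t+1,L-1)$ is at most
\begin{equation}\label{eq:gsp}
G(m,L,t)\triangleq\min\left\{\sum_{\bfy\in\{0,1\}^{mL}}Y_\bfy:\ Y_\bfy\ge0,\ \sum_{\bfy:\,\tau(\bfx,\bfy)\le t}Y_\bfy\ge1\mbox{ for all }\bfx\in\cS\right\}.
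\end{equation}

\subsection{Words and Designs}

Label the positions in a subblock by an alphabet $\Sigma$ of size $L$, and identify a binary vector with the set of its zeros in $[m]\times\Sigma$. A member $\bfx$ of $\cS$ is then called a \emph{word} of length $m$ over $\Sigma$. It has the form $\{(i,x_i):i\in I\}$, where $I\subseteq[m]$ is its \emph{support} and $|\bfx|=|I|$ is its \emph{size}. The indices outside $I$ are \emph{holes}, and a word without holes is \emph{full}. We have
\begin{equation}\label{eq:dist}
\tau(\bfx,\bfy)=|\bfx|+|\bfy|-2|\bfx\cap\bfy|,
\end{equation}
and the number of words of size $i$ is $n_i\triangleq\binom mi L^i$. We use the same terms, and the distance \eqref{eq:dist}, for other lengths and alphabets.

Let $\Sigma^I$ be the set of words with support $I$. A subset of $\Sigma^I$ is an \emph{MDS code of dimension $r$} if it projects bijectively onto $\Sigma^V$ for every $r$-subset $V$ of $I$. It need not be linear. An \emph{H-design} of block size $k$ and strength $r$ is a set of words of size $k$, called blocks, such that each word of size $r$ lies in exactly one block. It has $n_r/\binom kr$ blocks. When $r=0$, both objects consist of a single word.

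\subsection{The Value of the Bound}

Fix $m>t\ge1$, and set
\[
K\triangleq\{k:0\le k\le m,\ k\equiv m \ (\mathrm{mod}\ 2t+2)\}.
\]
For $k\in K$ with $k>t$, we always write $s\triangleq k-t$, and we define
\[
a_k\triangleq \frac{n_s}{\binom ks},\qquad b_k\triangleq\frac{n_{s-1}}{\binom k{s-1}}.
\]
For $k\le t$, set $a_k\triangleq1$ and $b_k\triangleq0$. Note that $a_m=L^{m-t}$ and $b_m=L^{m-t-1}$, and that
\begin{equation}\label{eq:binom}
s\binom ks=(t+1)\binom k{s-1}=(t+1)\binom k{t+1}.
\end{equation}

\begin{proposition}\label{prop:lp}
If $L$ is sufficiently large in terms of $m$ and $t$, or if $t=1$ and $L\ge m/2$, then
\begin{equation}\label{eq:lp}
G(m,L,t)=\sum_{k\in K}\left(a_k+\frac{k-t}{t+1}\,b_k\right).
\end{equation}
\end{proposition}

The case $t=1$ is \cite[Prop.~11]{KTM19}, with its four formulas written as one. We prove the statement for general $t$ in Appendix~\ref{app:lp}. Our main results are the following.
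\begin{enumerate}[(A)]
\item For $L\ge\binom m{t+1}$, the right side of \eqref{eq:lp} remains an upper bound when $k-t$ is replaced by $k-t-1$. The new bound is attained for all multiples $L$ of a constant that depends on $m$ and $t$. For these $L$, we also find the optimal size for distance $2t+2$ (Section~\ref{sec:exact}).
\item For $t=1$, and $m\le L$ growing in proportion to $L$, the bound \eqref{eq:lp} is asymptotically within half a percent of the optimal size (Section~\ref{sec:asym}).
\end{enumerate}

\section{Closed-Form Expressions for the Optimal Code Size}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $m>t\ge1$. For all $L\ge\binom m{t+1}$, we have
\begin{align}
S(m,L,2t+1,L-1)&\le\sum_{k\in K}\left(a_k+\frac{k-t-1}{t+1}\,b_k\right),\label{eq:odd}\\
S(m,L,2t+2,L-1)&\le\sum_{k\in K}a_k.\label{eq:even}
\end{align}
Furthermore, there is a positive integer $L_0=L_0(m,t)$ such that equality holds in both whenever $L_0$ divides $L$.
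\end{theorem}

Since $b_k=O(L^{k-t-1})$ for $k>t$, comparison with \eqref{eq:lp} gives the exact gap.

\begin{corollary}\label{cor:gap}
Fix $m>t\ge1$. For all sufficiently large multiples $L$ of $L_0$,
\[
G(m,L,t)-S(m,L,2t+1,L-1)=\frac1{t+1}\sum_{k\in K}b_k=(1+o(1))\frac{L^{m-t-1}}{t+1}.
\]
\end{corollary}

\subsection{Upper Bounds}

\begin{IEEEproof}[Proof of \eqref{eq:odd}]
Take a code of distance at least $2t+1$. Introduce a new point $\infty$, and call a word with or without $\infty$ adjoined an \emph{extended word}. Adjoin $\infty$ to each codeword whose size differs from $m$ in parity. All distances are now even, and hence at least $2t+2$. The size of each extended codeword lies in $\{k,k-2,\ldots,k-2t\}$ for exactly one $k\in K$. We bound the number of codewords for each $k$ separately.

If $k\le t$, any two of these codewords would be within distance $2t$, so there is at most one.

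Suppose that $k>t$. Let there be $A$ codewords of size $k$, and $R$ codewords with sizes in $\{k-2,\ldots,k-2t\}$. Call an extended word of size $s$ \emph{free} if it lies in no codeword of size $k$. Two codewords of size $k$ share at most $s-1$ points, so the number of free words is
\[
F=n_s+n_{s-1}-A\binom ks .
\]
For an extended word $\bfy$ of size $s-1$, let $f(\bfy)$ be the number of free words that contain it. Then $\sum_\bfy f(\bfy)=sF$.

If $\infty\notin\bfy$, then $\bfy$ lies in exactly $(m-s+1)L+1$ extended words of size $s$. The codewords of size $k$ that contain $\bfy$ cover disjoint sets of $t+1$ of these. Since $m-s+1=(m-k)+(t+1)$ is divisible by $t+1$, we have $f(\bfy)\equiv1\pmod{t+1}$. Hence $f(\bfy)\ge1$ for each of these $n_{s-1}$ words $\bfy$.

Next, for each of the $R$ smaller codewords $\bfc$, choose an extended word $\bfy_\bfc$ of size $s-1$ that contains $\bfc$ or is contained in $\bfc$. Then $\tau(\bfc,\bfy_\bfc)\le t-1$, so the words $\bfy_\bfc$ are distinct. An extended word of size $s$ that contains $\bfy_\bfc$ is within distance $t$ of $\bfc$. It is therefore free, since otherwise $\bfc$ would be within distance $2t$ of a codeword of size $k$. Thus $f(\bfy_\bfc)\ge(t+1)L$ if $\infty\in\bfy_\bfc$, and $f(\bfy_\bfc)\ge(t+1)L+1$ otherwise. Altogether,
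\[
sF\ge n_{s-1}+R(t+1)L.
\]
Substituting for $F$ and using \eqref{eq:binom}, we obtain
\[
A+\frac{L}{\binom k{t+1}}\,R\le a_k+\frac{s-1}{t+1}\,b_k .
\]
The left side is at least $A+R$, and summing over $k\in K$ gives \eqref{eq:odd}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of \eqref{eq:even}]
We argue in the same way, but without $\infty$. For $k\in K$, consider the codewords with sizes from $k-2t-1$ to $k$. There is at most one if $k\le t$. Otherwise, let $A$ of them have size $k$ and let $R$ of them be smaller, so that $F=n_s-A\binom ks$. Now $\tau(\bfc,\bfy_\bfc)\le t$. As the code has distance at least $2t+2$, the words $\bfy_\bfc$ are again distinct, and all words of size $s$ containing them are free. Hence $sF\ge R(t+1)L$, which gives $A+R\le a_k$.
\end{IEEEproof}

\subsection{A Matrix Construction for Single Errors}

For $t=1$, the term $k=m$ in \eqref{eq:odd} equals $L^{m-1}+\frac{m-2}2L^{m-2}$. The next construction attains this value when $L$ is a power of two and $3\le m\le L+1$. It attaches a $2\times2$ matrix to each word. The matrix of a full codeword has no eigenvector, while the matrix of a codeword with a hole has an eigenvector that identifies the hole.

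\begin{theorem}\label{thm:matrix}
Let $q$ be a prime power and let $3\le m\le q+1$. There is a code of length $m$ over $\F_q$, with distance at least three, that consists of $q^{m-1}-q^{m-2}$ full words and $m\floor{q/2}q^{m-3}$ words with one hole.
\end{theorem}

\begin{IEEEproof}
Choose pairwise linearly independent vectors $\bfv_j=(\alpha_j,\beta_j)^{\sf T}\in\F_q^2$ for $j\in[m]$, and set
\[
N_j\triangleq\begin{pmatrix}-\alpha_j\beta_j&\alpha_j^2\\-\beta_j^2&\alpha_j\beta_j\end{pmatrix},
\qquad
T(\bfx)\triangleq\begin{pmatrix}1&0\\0&0\end{pmatrix}+\sum_jx_jN_j,
\]
where the sum runs over the support of $\bfx$. Both the kernel and the image of $N_j$ are spanned by $\bfv_j$, and $T(\bfx)$ has trace one.

The map $a\mapsto a-a^2$ on $\F_q$ is not injective, so it misses some value $\nu$. A matrix of trace one and determinant $\nu$ then has no eigenvalue in $\F_q$. Choose also a set $P\subseteq\F_q$ of size $\floor{q/2}$ such that $a+a'\ne1$ for all $a,a'\in P$, by taking one element from each two-element orbit of $a\mapsto1-a$. Our code is the union of the sets
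\begin{align*}
\cA&\triangleq\{\bfx\in\F_q^{[m]}:\det T(\bfx)=\nu\},\\
\cB_h&\triangleq\{\bfx\in\F_q^{[m]\setminus\{h\}}:T(\bfx)\bfv_h=a\bfv_h\mbox{ for some }a\in P\},\qquad h\in[m].
\end{align*}
Since $N_h\bfv_h=0$, filling the hole $h$ does not change $T(\bfx)\bfv_h$. Two codewords at distance one or two would fall into one of four cases.
\begin{itemize}
\item Two words of $\cA$ differ only at $h$. Use a basis whose first vector is $\bfv_h$. The only nonzero entry of $N_h$ is then the upper right one, so the two matrices differ only there. As their determinants agree, their lower left entry is zero. Thus $\bfv_h$ is an eigenvector, contrary to the choice of $\nu$.
\item A word of $\cA$ contains a word of $\cB_h$. Again, its matrix has the eigenvector $\bfv_h$.
\item Two words of $\cB_h$ differ only at some $i\ne h$. Then $N_i\bfv_h$ is a multiple of $\bfv_h$. But it is a nonzero multiple of $\bfv_i$.
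\item A word of $\cB_h$ and a word of $\cB_i$, with $i\ne h$, agree outside $\{h,i\}$. Their union is a full word whose matrix has the eigenvectors $\bfv_h$ and $\bfv_i$, with both eigenvalues in $P$. These eigenvalues sum to the trace, contrary to the choice of $P$.
\end{itemize}

It remains to count. Any three of the vectors $(\alpha_j^2,\alpha_j\beta_j,\beta_j^2)$ are linearly independent, by the Vandermonde determinant. So the $N_j$ span the matrices of trace zero, and each matrix of trace one equals $T(\bfx)$ for exactly $q^{m-3}$ full words $\bfx$. The matrix $\left(\begin{smallmatrix}a&b\\c&1-a\end{smallmatrix}\right)$ has determinant $\nu$ if and only if $bc$ equals the nonzero element $a-a^2-\nu$. This equation has $q(q-1)$ solutions, so $|\cA|=q^{m-1}-q^{m-2}$. For each $a\in P$, exactly $q$ matrices of trace one send $\bfv_h$ to $a\bfv_h$. As a hole can be filled in $q$ ways, we have $|\cB_h|=|P|q^{m-3}$.
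\end{IEEEproof}

\begin{example}
Let $L\ge\binom m2$ be a power of two. For $m\in\{4,5\}$, add the empty word to the code of Theorem~\ref{thm:matrix}. For $m=6$, add $3L$ disjoint words of size two. Together with \eqref{eq:odd}, this gives
\begin{align*}
S(3,L,3,L-1)&=L^2+L/2,& S(4,L,3,L-1)&=L^3+L^2+1,\\
S(5,L,3,L-1)&=L^4+3L^3/2+1,& S(6,L,3,L-1)&=L^5+2L^4+3L.
\end{align*}
For instance, $S(4,8,3,7)=577$. The parity-check code has $512$ words, while $G(4,8,1)=609$.
\end{example}

For even $q$, the range of lengths in Theorem~\ref{thm:matrix} cannot be extended.

\begin{proposition}\label{prop:range}
Let $m\ge3$. A code of distance at least three whose words have at most one hole has size at most $L^{m-1}+\frac{m-2}2L^{m-2}$. Equality is possible only if $m\le L+1$.
\end{proposition}

\begin{IEEEproof}
Let $\cB$ be the set of codewords with a hole, and let $\cE\supseteq\cB$ be the set of words of size $m-1$ that lie in no full codeword. The number of full codewords is $L^{m-1}-|\cE|/m$.

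Consider a word $\bfy$ with exactly two holes. The full codewords containing $\bfy$ differ pairwise at both holes. So, among the words of $\cE$ that contain $\bfy$, each of the two holes occurs equally often. Moreover, $\bfy$ lies in at most one word of $\cB$. Counting over all $\bfy$ gives $|\cE|\ge2|\cB|$ and $|\cB|\le mL^{m-2}/2$, and the bound follows.

If equality holds, each $\bfy$ lies in exactly two words of $\cE$. They have different holes, and exactly one is in $\cB$. For a full word $\bfx$, let $e(\bfx)$ be the number of words of $\cE$ contained in $\bfx$. Of any two such words, exactly one is in $\cB$, so $e(\bfx)\le2$. Therefore
\[
m(m-1)L^{m-2}=\sum_\bfx e(\bfx)(e(\bfx)-1)\le\sum_\bfx e(\bfx)=L|\cE|=mL^{m-1},
\]
and $m\le L+1$.
\end{IEEEproof}

\subsection{Optimal Codes for Any Number of Errors}

We need two tools. The first is \cite[Thm.~1.7]{Keevash18}, specialized to blowups of a complete uniform hypergraph with equal parts. For small $\varepsilon$, condition (ii) below implies the density and typicality conditions of that theorem. The case $s=1$ is trivial.

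\begin{theorem}[Keevash \cite{Keevash18}]\label{thm:keevash}
For $k>s\ge1$, there exist $\varepsilon>0$ and $g_0$ with the following property. Let $\cG$ be a set of words of length $k$ and size $s$ over an alphabet of size $g\ge g_0$. Suppose that
\begin{enumerate}[(i)]
\item for every word $\bfy$ of size less than $s$, the number of members of $\cG$ that contain $\bfy$ and have support $U$ is the same for all $s$-sets $U$ containing the support of $\bfy$; and
\item this number is at least $(1-\varepsilon)g$ when $|\bfy|=s-1$.
\end{enumerate}
Then there is a set of full words whose subwords of size $s$ are the members of $\cG$, each occurring exactly once.
\end{theorem}

\begin{corollary}\label{cor:complete}
Let $k>s\ge1$, and let $\Gamma$ be an alphabet of sufficiently large size $g$.
\begin{enumerate}[(i)]
\item Suppose that $\cF_U\subseteq\Gamma^U$ is an MDS code of dimension $s-1$ for each $s$-subset $U$ of $[k]$. Then some set of $g^s-g^{s-1}$ full words projects bijectively onto $\Gamma^U\setminus\cF_U$ for every $U$.
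\item There are MDS codes $\cM^-\subseteq\cM\subseteq\Gamma^{[k]}$ of dimensions $s-1$ and $s$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For (i), a word of size $j<s$ with support inside $U$ lies in $g^{s-j}-g^{s-j-1}$ members of $\Gamma^U\setminus\cF_U$. So Theorem~\ref{thm:keevash} applies. For (ii), obtain $\cM^-$ by applying Theorem~\ref{thm:keevash} to the set of all words of size $s-1$, or take one full word if $s=1$. Then apply (i) to the projections of $\cM^-$, and add the resulting words to $\cM^-$.
\end{IEEEproof}

The second tool is a form of block spreading, which we prove in Appendix~\ref{app:spread}.

\begin{lemma}\label{lem:spread}
Let $1\le r<m$ and $N\ge1$. There are an alphabet $\Gamma$ and partitions
\[
\Gamma^V=W_{V,1}\cup\cdots\cup W_{V,N},\qquad V\subseteq[m],\ |V|=r,
\]
with the following property. Let $I\subseteq[m]$ with $|I|>r$, and let $c$ be any map from the $r$-subsets of $I$ to $[N]$. Then there are sets $\cX^-\subseteq\cX\subseteq\cX^+\subseteq\Gamma^I$ such that
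\begin{enumerate}[(i)]
\item $\cX$ projects bijectively onto $W_{V,c(V)}$ for every $r$-subset $V$ of $I$; and
\item $\cX^-$ and $\cX^+$ are MDS codes of dimensions $r-1$ and $r+1$.
\end{enumerate}
If $N\ge2$, the alphabet can be taken arbitrarily large.
\end{lemma}

We first find a counterpart of Theorem~\ref{thm:matrix} for $t$ errors. The idea is to prescribe the words with a hole, together with the free words that the proof of \eqref{eq:odd} forces. We align the two so that the remaining words can be covered by Corollary~\ref{cor:complete}.

\begin{lemma}\label{lem:core}
Let $k>t\ge1$ and $s=k-t$. For some $g$, there are two codes of length $k$ over an alphabet of size $g$: an MDS code of dimension $s$, and a code of distance at least $2t+1$ with
\[
g^s+\frac{s-1}{t+1}\,g^{s-1}
\]
words, each having at most one hole.
\end{lemma}

\begin{IEEEproof}
If $s=1$, take $g=1$ and the single full word. Otherwise, apply Lemma~\ref{lem:spread} with length $k$, $r=s-1$ and $N=t+1$. Take $g=|\Gamma|$ large enough for Corollary~\ref{cor:complete}, which supplies the MDS code. An $(s-1)$-set $V$ misses exactly $t+1$ elements of $[k]$, so we may label the parts of $\Gamma^V$ as $W_{V,h}$ for $h\in[k]\setminus V$. Lemma~\ref{lem:spread} provides
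\begin{itemize}
\item for each $h\in[k]$, a set $\cB_h\subseteq\Gamma^{[k]\setminus\{h\}}$ that projects bijectively onto $W_{V,h}$ whenever $h\notin V$; and
\item for each $s$-set $U$, a set $\cE_U\subseteq\Gamma^U$ that projects bijectively onto $W_{U\setminus\{i\},i}$ for every $i\in U$.
\end{itemize}
The union $\cB$ of the sets $\cB_h$ is an H-design of block size $k-1$ and strength $s-1$. Hence
\[
|\cB|=\frac{\binom k{s-1}g^{s-1}}{\binom{k-1}{s-1}}=\frac k{t+1}\,g^{s-1}.
\]
Let $\cF_U$ be the union of $\cE_U$ and the projections to $U$ of the $t$ sets $\cB_h$ with $h\notin U$. For each $i\in U$, these $t+1$ sets project bijectively onto the $t+1$ different parts of $\Gamma^{U\setminus\{i\}}$. Thus $\cF_U$ is an MDS code of dimension $s-1$. Let $\cA$ be the set of full words given by Corollary~\ref{cor:complete}(i).

The code $\cA\cup\cB$ has the required size. A word of $\cA$ shares at most $s-1$ points with any other codeword, and two words of $\cB$ share at most $s-2$ points. By \eqref{eq:dist}, the distance is at least $2t+1$.
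\end{IEEEproof}

To attain the terms with $k<m$, we place copies of these codes on the blocks of two nested designs. If $\bfx$ and $\bfy$ are words over two alphabets, and the support of $\bfy$ lies inside that of $\bfx$, let $\bfx\otimes\bfy$ be the word with entries $(x_i,y_i)$ on the support of $\bfy$. We extend this notation to sets of words.

\begin{lemma}\label{lem:nested}
Let $1\le s<k\le m$. There is a positive integer $\ell_0$ such that, over every alphabet whose size is a multiple of $\ell_0$, there are H-designs $\cD\subseteq\cH$ of length $m$ and block size $k$, with strengths $s-1$ and $s$ respectively.
\end{lemma}

\begin{IEEEproof}
We first find one such pair. Apply Lemma~\ref{lem:spread} with $r=s$ and $N=\binom{m-r}{k-r}$, and label the parts of $\Gamma^V$ by the $N$ sets of size $k$ that contain $V$. For each $k$-set $I$, the choice $c(V)=I$ gives sets $\cX_I^-\subseteq\cX_I$. The union of the sets $\cX_I$ is an H-design of strength $s$. If $s=1$, take this design as $\cH$, and let $\cD$ consist of one of its blocks.

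If $s\ge2$, repeat this with $r=s-1$ over a second alphabet. We obtain sets $\cY_I\subseteq\cY_I^+$, where the union of the sets $\cY_I$ is an H-design of strength $s-1$. Put
\[
\cH\triangleq\bigcup_I\cX_I\otimes\cY_I^+,\qquad \cD\triangleq\bigcup_I\cX_I^-\otimes\cY_I\subseteq\cH.
\]
Given a word of size $s$, its first component lies in a unique member of a unique $\cX_I$. Its second component then lies in a unique member of $\cY_I^+$, which has dimension $s$. Hence $\cH$ has strength $s$. With the components exchanged, the same argument shows that $\cD$ has strength $s-1$.

Now take $\cM^-\subseteq\cM$ from Corollary~\ref{cor:complete}(ii). Replace each block $\bfx$ of $\cH$ by $\bfx\otimes\cM$, and each block $\bfx$ of $\cD$ by $\bfx\otimes\cM^-$, where the MDS codes are placed on the support of $\bfx$. This preserves the strengths and the inclusion, and it multiplies the alphabet size by any sufficiently large integer.
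\end{IEEEproof}

\begin{IEEEproof}[Proof of equality in Theorem~\ref{thm:exact}]
Fix $k\in K$ with $k>t$. Take $g$ from Lemma~\ref{lem:core} and $\ell_0$ from Lemma~\ref{lem:nested}. Let $L$ be a multiple of $g\ell_0$, and take $\cD\subseteq\cH$ over an alphabet of size $L/g$. On the support of each block $\bfx\in\cH$, place the MDS code of Lemma~\ref{lem:core} if $\bfx\notin\cD$, and the other code of that lemma if $\bfx\in\cD$. Collect the words $\bfx\otimes\bfy$, where $\bfy$ runs over the code placed on $\bfx$.

These words have size $k$ or $k-1$, and those from a common block are at distance at least $2t+1$. Words from different blocks share at most $s-1$ points. If both have size $k-1$, then both blocks are in $\cD$, and the words share at most $s-2$ points. So the distance is again at least $2t+1$. The number of words is
\[
|\cH|\,g^s+|\cD|\,\frac{s-1}{t+1}\,g^{s-1}=a_k+\frac{k-t-1}{t+1}\,b_k .
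\]
If we instead place the MDS code on every block, we get $a_k$ words of size $k$ with distance at least $2t+2$.

Let $L_0\ge\binom m{t+1}$ be a common multiple of the numbers $g\ell_0$ for all such $k$. When $L_0$ divides $L$, take the union of the above codes over $k$. If some $k\in K$ is at most $t$, add one word of size $k$. Words belonging to different values of $k$ differ in size by at least $2t+1$ in the first construction, and by at least $2t+2$ in the second. The two unions therefore attain \eqref{eq:odd} and \eqref{eq:even}.
\end{IEEEproof}

\section{Asymptotic Bounds for Many Subblocks}\label{sec:asym}

We now fix $t=1$ and let $m$ grow in proportion to $L$. In this regime, the words with holes contribute to the leading term.

\begin{theorem}\label{thm:asym}
Let $L\to\infty$ with $m\le L$ and $m/L\to\lambda\in(0,1]$. Then
\[
1+\frac\lambda2+\frac{\lambda^4}{384}-o(1)\le\frac{S(m,L,3,L-1)}{L^{m-1}}\le\frac{G(m,L,1)}{L^{m-1}}\le1+\frac\lambda2+\frac{\lambda^4}{100}+o(1).
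\]
In particular, $S(m,L,3,L-1)\ge0.995\,G(m,L,1)$ for all sufficiently large $L$.
\end{theorem}

Theorem~\ref{thm:matrix} accounts for the terms $1+\lambda/2$. For the third term, we need words with four holes.

\begin{proposition}\label{prop:four}
Let $q$ be an odd prime power and let $9\le m\le q$. There is a code of length $m$ over $\F_q$, with distance at least three, that consists of $\binom m4\left(\frac{q-1}2\right)^4q^{m-9}$ words with exactly four holes.
\end{proposition}

\begin{IEEEproof}
Choose distinct $\alpha_1,\ldots,\alpha_m\in\F_q$, and a set $P\subseteq\F_q$ of size $(q-1)/2$ that is disjoint from $-P$. For $H\subseteq[m]$, let $\pi_H(Z)\triangleq\prod_{h\in H}(Z-\alpha_h)$. For a polynomial $\phi$, write $\langle\bfx,\phi\rangle\triangleq\sum_jx_j\phi(\alpha_j)$, summed over the support of $\bfx$. A word $\bfx$ with a set $H$ of four holes is a codeword if
\begin{equation}\label{eq:four}
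\langle\bfx,\pi_H^2\rangle=0\qquad\mbox{and}\qquad\left\langle\bfx,\frac{\pi_H^2}{Z-\alpha_h}\right\rangle\in P\quad\mbox{for all }h\in H.
\end{equation}
After division by $\pi_H$, these five polynomials form a basis of the polynomials of degree at most four. Since $m-4\ge5$, the five linear forms in \eqref{eq:four} are independent. This gives the stated size.

The first condition excludes two codewords that have the same holes and differ in one entry. Any other pair at distance two has hole sets $J\cup\{h\}$ and $J\cup\{i\}$ with $h\ne i$, and its union $\bfu$ is a word with hole set $J$. Filling a hole does not change the values in \eqref{eq:four}. So the linear map $\mu(\phi)\triangleq\langle\bfu,\pi_J^2\phi\rangle$ vanishes on $(Z-\alpha_h)^2$ and $(Z-\alpha_i)^2$, while $\mu(Z-\alpha_h)$ and $\mu(Z-\alpha_i)$ lie in $P$. Taking the difference of the two squares gives $\mu(Z-\alpha_h)+\mu(Z-\alpha_i)=0$, a contradiction.
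\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:asym}]
Let $q$ be the least odd prime with $q\ge L$, so that $q/L\to1$ by the prime number theorem. Take the union of the codes in Theorem~\ref{thm:matrix} and Proposition~\ref{prop:four}. It has distance at least three, since words from the two codes differ in size by at least three.

We shrink the alphabet by the usual averaging argument. Independently for each subblock, keep a uniformly random set of $L$ symbols, and discard the codewords that use any other symbol. A word of size $k$ survives with probability $(L/q)^k$. The expected number of survivors gives
\[
S(m,L,3,L-1)\ge L^m\,\frac{q-1}{q^2}+mL^{m-1}\,\frac{q-1}{2q^2}+\binom m4L^{m-4}\,\frac{(q-1)^4}{16q^5},
\]
and the lower bound follows.

For the upper bound, consider the term of \eqref{eq:lp} with $k=m-r\ge2$, where $r$ is a multiple of four. It equals
\[
\frac{n_{k-1}+n_{k-2}}k=\binom mr\frac{L^{m-r-1}}{r+1}\left(1+\frac{k-1}{(r+2)L}\right)
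\le L^{m-1}\left(\frac{(m/L)^r}{(r+1)!}+\frac{(m/L)^{r+1}}{(r+2)!}\right).
\]
A term with $k\le1$ contributes only one. Since $\frac1{5!}+\frac1{6!}+\frac1{9!}+\frac1{10!}+\cdots<\frac1{100}$, the upper bound follows. The last assertion holds because $\left(\frac1{100}-\frac1{384}\right)\lambda^4/(1+\lambda/2)<0.005$ for $0<\lambda\le1$.
\end{IEEEproof}

\section{Concluding Remarks}

For SECCs with $w=L-1$, we determined the optimal code size for distances $2t+1$ and $2t+2$ whenever $m>t\ge1$ and $L$ is a multiple of $L_0(m,t)$. For large such $L$ and distance $2t+1$, a single divisibility obstruction accounts for the whole gap to the generalized sphere-packing bound. For single errors, the bound is also within half a percent of the optimal size when $L$ is large and $m\le L$ is proportional to $L$.

We have not tried to minimize $L_0$, and our proof gives a very large value. Theorem~\ref{thm:asym} does not determine the coefficient of $\lambda^4$. It also leaves open the range $L<m\le2L$, in which the closed form of \cite{KTM19} is still valid. By Proposition~\ref{prop:range}, codes as large as those of Theorem~\ref{thm:matrix} for even $q$ cannot be built from words with at most one hole once $m>L+1$. Finally, our constructions do not cover $w<L-1$.

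\appendices

\section{Optimality Certificates for Any Number of Errors}\label{app:lp}

We prove Proposition~\ref{prop:lp} for large $L$. As in \cite{KTM19}, we exhibit feasible points of equal value for \eqref{eq:gsp} and its dual. By \eqref{eq:binom}, the term of \eqref{eq:lp} for $k>t$ is $(n_s+n_{s-1})/\binom ks$.

For the primal point, give weight $1/\binom ks$ to each word of size $s$ or $s-1$, for every $k\in K$ with $k>t$. If some $k\in K$ is at most $t$, give weight one to the empty word. The total weight is the right side of \eqref{eq:lp}. Let $\bfx$ be a word, and let $k\in K$ satisfy $k-2t-1\le|\bfx|\le k$. If $k\le t$, then $\bfx$ is within distance $t$ of the empty word. Otherwise, there are three cases.
\begin{itemize}
\item If $|\bfx|\in\{k,k-1\}$, then exactly $\binom ks$ subwords of $\bfx$ of size $s$ or $s-1$ are within distance $t$ of $\bfx$.
\item If $k-2t\le|\bfx|\le k-2$, then some word of size $s-1$ is within distance $t-1$ of $\bfx$. Hence at least $L$ words of size $s$ are within distance $t$.
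\item If $|\bfx|=k-2t-1$, then at least $L$ words of size $s-1$ contain $\bfx$, and they are at distance $t$.
\end{itemize}
The point is therefore feasible for $L\ge\binom mt$.

The dual program asks for nonnegative weights on $\cS$ such that every binary vector $\bfy$ has \emph{load} at most one. Here the load is the total weight within distance $t$ of $\bfy$. For $k\in K$ with $k>t$, spread the total weights
\[
B_k\triangleq\frac{n_{s-1}}{\binom{k-1}{s-1}}\qquad\mbox{and}\qquad A_k\triangleq\frac{n_s-B_k\binom{k-1}s}{\binom ks}
\]
uniformly over the words of size $k-1$ and $k$, respectively. Both are positive for large $L$, and $A_k+B_k=(n_s+n_{s-1})/\binom ks$. Each of these words receives weight $O(L^{-t})$. If some $k\in K$ is at most $t$, again give weight one to the empty word.

Regard $\bfy$ as a set of zeros. The weights belonging to $k$ contribute to its load only if $k-t-1\le|\bfy|\le k+t$, and these ranges are disjoint for distinct $k\in K$. If $k\le t$, the load is at most one. Suppose that $k>t$.
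\begin{itemize}
\item If $|\bfy|\in\{s-1,s\}$, then every contributing word contains $\bfy$. So the load is zero unless $\bfy\in\cS$. By symmetry, all words of a given size have the same load. For these two sizes, it equals one by the choice of $B_k$ and $A_k$.
\item If $s<|\bfy|\le k+t$, then every contributing word has at most $t-1$ points outside $\bfy$. There are $O(L^{t-1})$ such words, so the load is $O(1/L)$.
\end{itemize}
Hence the dual point is feasible for large $L$, and \eqref{eq:lp} follows.

\section{Block Spreading}\label{app:spread}

We prove Lemma~\ref{lem:spread}. For $N=1$, a one-letter alphabet suffices. If the lemma holds for $N_1$ and $N_2$, then it holds for $N_1N_2$, by taking products of the alphabets, of the parts and of the codes. So we may assume that $N=p$ is prime, and we label the parts by $\F_p$.

Let $\Gamma=\F_p(\theta)$ be a field of any degree at least $2^m$ over $\F_p$, with trace map $\Tr:\Gamma\to\F_p$. Set $\alpha_j\triangleq\theta^{2^{j-1}}$ for $j\in[m]$. The products $\alpha_J\triangleq\prod_{j\in J}\alpha_j$, for $J\subseteq[m]$, are the powers $1,\theta,\ldots,\theta^{2^m-1}$. They are therefore linearly independent over $\F_p$.

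For a nonempty subset $U$ of the support of $\bfx$, and for $i\ge0$, define
\[
M_i^U(\bfx)\triangleq\sum_{j\in U}\frac{x_j\,\alpha_j^i}{\prod_{l\in U\setminus\{j\}}(\alpha_j-\alpha_l)}.
\]
The partitions are given by $W_{V,a}\triangleq\{\bfy\in\Gamma^V:\Tr M_0^V(\bfy)=a\}$ for $a\in\F_p$.

Given $I$ and $c$, let $e\triangleq|I|-r\ge1$. The trace form is nondegenerate and the elements $\alpha_{I\setminus V}$ are independent. So there is a $\gamma\in\Gamma$ such that
\[
\Tr\big((-1)^e\alpha_{I\setminus V}\,\gamma\big)=c(V)\qquad\mbox{for every $r$-subset $V$ of $I$}.
\]
For $0\le i\le e+1$, let $\cX_i\subseteq\Gamma^I$ be defined by the first $i$ of the equations
\[
M_0^I(\bfx)=\gamma,\quad M_1^I(\bfx)=0,\quad\ldots,\quad M_e^I(\bfx)=0.
\]
Any $i$ columns of this system of $i$ equations form a Vandermonde matrix with nonzero column multipliers. Hence $\cX_i$ is an MDS code of dimension $|I|-i$. Put
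\[
\cX^+\triangleq\cX_{e-1},\qquad\cX\triangleq\{\bfx\in\cX_e:\Tr M_e^I(\bfx)=0\},\qquad\cX^-\triangleq\cX_{e+1}.
\]
These sets are nested and satisfy (ii). For (i), let $V$ be an $r$-subset of $I$ and let $\bfx\in\cX_e$. Expanding the product in the numerator gives
\[
M_0^V(\bfx)=\sum_{j\in I}\frac{x_j\prod_{l\in I\setminus V}(\alpha_j-\alpha_l)}{\prod_{l\in I\setminus\{j\}}(\alpha_j-\alpha_l)}
=M_e^I(\bfx)+(-1)^e\alpha_{I\setminus V}\,\gamma .
\]
Thus $\Tr M_0^V(\bfx)=c(V)$ if and only if $\bfx\in\cX$. Since $\cX_e$ projects bijectively onto $\Gamma^V$, the set $\cX$ projects bijectively onto $W_{V,c(V)}$.

\begin{thebibliography}{99}

\bibitem{TMV16}
A.~Tandon, M.~Motani, and L.~R. Varshney, ``Subblock-constrained codes for real-time simultaneous energy and information transfer,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, no.~7, pp. 4212--4227, 2016.

\bibitem{TKM18}
A.~Tandon, H.~M. Kiah, and M.~Motani, ``Bounds on the size and asymptotic rate of subblock-constrained codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, no.~10, pp. 6604--6619, 2018.

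\bibitem{RK23}
V.~A. Rameshwar and N.~Kashyap, ``Estimating the sizes of binary error-correcting constrained codes,'' arXiv:2301.05098, 2023.

\bibitem{KTM19}
H.~M. Kiah, A.~Tandon, and M.~Motani, ``Generalized sphere-packing bound for subblock-constrained codes,'' arXiv:1901.00387, 2019.

\bibitem{KK13}
A.~A. Kulkarni and N.~Kiyavash, ``Nonasymptotic upper bounds for deletion correcting codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, no.~8, pp. 5115--5130, 2013.

\bibitem{FVY15}
A.~Fazeli, A.~Vardy, and E.~Yaakobi, ``Generalized sphere packing bound,'' \emph{IEEE Trans. Inform. Theory}, vol.~61, no.~5, pp. 2313--2334, 2015.

\bibitem{CK16}
D.~Cullina and N.~Kiyavash, ``Generalized sphere-packing bounds on the size of codes for combinatorial channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~62, no.~8, pp. 4454--4465, 2016.

\bibitem{Potapov11}
V.~N. Potapov, ``Clique matchings in the $k$-ary $n$-dimensional cube,'' \emph{Siberian Math. J.}, vol.~52, pp. 303--310, 2011.

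\bibitem{Potapov}
V.~N. Potapov, ``On the multidimensional permanent and $q$-ary designs,'' arXiv:1101.3629.

\bibitem{CHR92}
C.~J. Colbourn, D.~G. Hoffman, and R.~Rees, ``A new class of group divisible designs with block size three,'' \emph{J. Combin. Theory Ser. A}, vol.~59, pp. 73--89, 1992.

\bibitem{Etzion25}
T.~Etzion, ``Steiner systems over mixed alphabet and related designs,'' arXiv:2506.23860, 2025.

\bibitem{ETZ25}
T.~Etzion, Y.~Tan, and J.~Zhou, ``New nonuniform group divisible designs and mixed Steiner systems,'' arXiv:2510.24132, 2025.

\bibitem{CKZZ17}
Y.~M. Chee, H.~M. Kiah, H.~Zhang, and X.~Zhang, ``Constructions of optimal and near-optimal multiply constant-weight codes,'' arXiv:1411.2513, 2014.

\bibitem{Johnson62}
S.~M. Johnson, ``A new upper bound for error-correcting codes,'' \emph{IRE Trans. Inform. Theory}, vol.~8, no.~3, pp. 203--207, 1962.

\bibitem{Blanchard95}
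J.~L. Blanchard, ``A construction for orthogonal arrays with strength $t\ge3$,'' \emph{Discrete Math.}, vol.~137, pp. 35--44, 1995.

\bibitem{Mohacsy11}
H.~Moh\'acsy, ``The asymptotic existence of group divisible designs of large order with index one,'' \emph{J. Combin. Theory Ser. A}, vol.~118, pp. 1915--1924, 2011.

\bibitem{Keevash18}
P.~Keevash, ``The existence of designs II,'' arXiv:1802.05900, 2018.

\end{thebibliography}
\end{document}
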